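# Bayesian fuzzy equilibria without measurable local selections and applications to random quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Bayesian abstract fuzzy economy with measurable data has an equilibrium when the continuous inclusion property holds state by state. Neither the local selections nor their domains have to depend measurably on the state, and the set of agents is arbitrary. The proof uses Borel determinacy and a diagonal argument in place of a Carathéodory-type selection. We show that, under our assumptions, the existence of such a selection is not provable in ZFC. Random quasi-variational inequalities and a random fixed point theorem follow.

AMS Subject Classification: 91B50, 47H10, 54C65, 49J40, 03E15.

## 1. INTRODUCTION

Abstract economies go back to Debreu [6] and, for non-ordered preferences, to Shafer and Sonnenschein [24] and Yannelis and Prabhakar [26]. Patriche [22] formulated a version with private information, fuzzy constraints and fuzzy preferences. Her main result, [22, Theorem 1], assumes that the cuts of the fuzzy mappings have measurable graphs and weakly open lower sections. In addition, the preferred sets must be open, and the constraint sets must have interior points and weak-to-norm upper semicontinuous closures. The argument rests on a Carathéodory-type selection theorem of Kim, Prikry and Yannelis [18].

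Deterministic economies are now known to need much less continuity. He and Yannelis [12], [13] require only local convex-valued selections with closed graph, which they call the *continuous inclusion property*. In the spirit of Reny [23], it is enough to ask this of one agent at each non-equilibrium profile; see [17].

The closest work over a measure space is by Bhowmik and Yannelis [2], [3]. In [3], where the local selections are lower semicontinuous, a statewise inclusion property yields Bayesian equilibria if the measure is purely atomic. For other measures they assume a *strong* continuous inclusion property, under which the local selections are jointly measurable and satisfy further compatibility conditions [3, Definition 3.4 and Theorem 6.13]. Measurable families of local deviations are also assumed in [4].

We show that measurability of the data is enough. Proposition 1, a Bayesian counterpart of the Gale–Mas-Colell theorem [10], imposes no relation between the local selections in different states. It gives two existence theorems.

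- Theorem 1 contains [22, Theorem 1], once a necessary correction is made to the measurability assumed there (Example 1). It removes the interior condition, the open values and both open lower section conditions, and it weakens upper semicontinuity. At each feasible non-equilibrium profile, one agent must have the inclusion property on a non-null, possibly nonmeasurable, set of states.
- Theorem 2 also dispenses with closed graphs for the constraints, provided each agent is affected by countably many agents. It avoids the degeneracy found by Balder [1], whereby the usual conditions leave no room for improvements on the atomless part of the measure space. A different remedy for that degeneracy is given in [20].

Theorem 3 explains why a new method is needed. It is consistent with ZFC that an economy satisfies the assumptions of Theorem 2 and admits no Carathéodory-type selection, even a set-valued one.

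Section 2 contains notation and three lemmas. Section 3 presents the model and the existence results, and Section 4 the applications. The classical theorems we use are stated in the Appendix.

## 2. NOTATION AND DEFINITIONS

We work in ZFC. Throughout, $(\Omega,\mathcal F,\mu)$ is a complete finite measure space with $\mu(\Omega)>0$, and $Y$ is a separable real Banach space with dual $Y'$. We use the following conventions.

1. $2^D$ is the set of all subsets of $D$, including the empty set. The symbols co, $\overline{\mathrm{co}}$ and cl denote convex hull, closed convex hull and closure.
2. $\mathcal B(Z)$ is the Borel $\sigma$-algebra of $Z$, $\mathbb N=\{1,2,\dots\}$, and $\mathcal C=\{0,1\}^{\mathbb N}$.
3. A set of states is *non-null* if it has positive outer measure. It need not be measurable.
4. A *compact convex set* is a nonempty compact convex subset of a Hausdorff locally convex space. Weakly compact subsets of $Y$ and of the Bochner space $L_1(\mu,Y)$ carry the weak topology.
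5. A *fuzzy set* in $Y$ is a function $M:Y\to[0,1]$, and its *$a$-cut* is $(M)_a=\{y:M(y)\ge a\}$. A *fuzzy mapping* is a map whose values are fuzzy sets.

**Definition 1.** Let $Z$ be a topological space and $K$ a compact convex set. A *Kakutani map* $F:Z\to2^K$ is a correspondence with nonempty convex values and closed graph.

**Definition 2** (cf. [12]). A convex-valued correspondence $T:Z\to2^K$ has the *continuous inclusion property* (CIP) at $x$ if there are a neighborhood $O$ of $x$ and a Kakutani map $F:O\to2^K$ with $F(x')\subset T(x')$ for all $x'\in O$.

We shall describe Kakutani maps by sequences. Let $(Z,d)$ be a compact metric space with a fixed dense sequence $(t_k)$. For a sequence $y=(y_k)$ in a locally convex space, put
$$[y](t)=\bigcap_{n}\overline{\mathrm{co}}\{y_k:d(t_k,t)<1/n\},\qquad t\in Z.$$

**Lemma 1.** *(a) If all $y_k$ lie in a compact convex set $K$, then $[y]$ is a Kakutani map. It is contained in every Kakutani map $F:Z\to2^K$ that satisfies $y_k\in F(t_k)$ for all $k$.*

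*(b) If $E$ is $Y$ or a metrizable compact convex set, then $\{(y,t,v):v\in[y](t)\}$ is Borel in $E^{\mathbb N}\times Z\times E$.*

*Proof.* (a) Let $K_n(t)$ be the $n$th set in the intersection. These sets are nonempty, compact, convex and decreasing. We have $[y](t')\subset K_n(t)$ whenever $d(t,t')<1/(2n)$, so the graph is closed.

If $v\notin F(t)$, choose a continuous linear functional $\ell$ and a number $c$ with $\max_{F(t)}\ell<c<\ell(v)$. Since $F$ has closed graph and $K$ is compact, $\ell<c$ on $F(t')$ for $t'$ near $t$. Hence $v\notin[y](t)$.

(b) The relation holds exactly when, for all $m,n$, some rational convex combination of points $y_k$ with $d(t_k,t)<1/n$ is at distance less than $1/m$ from $v$. $\square$

Let $\mathcal G\subset\mathcal F$ be a $\sigma$-algebra. We call $X:\Omega\to2^Y$ *admissible for $\mathcal G$* if:

- its values are nonempty, convex and weakly compact;
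- $\{\omega:X(\omega)\cap V\ne\emptyset\}\in\mathcal G$ for every norm open $V$;
- it has an *integrable bound* $h$, that is, $h\in L_1(\mu)$ and $\sup_{y\in X(\omega)}\|y\|\le h(\omega)$ a.e.

Let $S(X,\mathcal G)\subset L_1(\mu,Y)$ be the set of classes of $\mathcal G$-measurable selections of $X$. By Theorems A and B, it is a compact convex set.

**Lemma 2.** *Let $\mathcal G$ be countably generated, let $X$ be admissible for $\mathcal G$, and put $S=S(X,\mathcal G)$.*

*(a) $S$ is metrizable. If $\varphi:\Omega\times\mathcal C\to Y$ is $\mathcal G\otimes\mathcal B(\mathcal C)$-measurable and $\varphi(\omega,z)\in X(\omega)$ for all $(\omega,z)$, then $z\mapsto\varphi(\cdot,z)$ is a Borel map into $S$.*

*(b) There is a $\mathcal G\otimes\mathcal B(S)$-measurable map $e:\Omega\times S\to Y$ with $e(\cdot,g)=g$ a.e. for each $g\in S$.*

*(c) If $f\in S^{\mathbb N}$ and $g\in[f](t)$, then $g(\omega)\in[f(\omega)](t)$ a.e., where $f(\omega)=(f_k(\omega))_k$.*

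*Proof.* (a) Let $D$ range over a countable algebra generating $\mathcal G$, and $\ell$ over a countable subset of $Y'$ that separates points. The functionals $g\mapsto\int_D\ell(g)\,d\mu$ are continuous and separate the points of the compact set $S$. They therefore embed $S$ in $\mathbb R^{\mathbb N}$. The second assertion now follows from Fubini's theorem.

(b) Take refining finite partitions that generate $\mathcal G$. Let $e_n(\omega,g)$ be the average of $g$ on the cell of the $n$th partition containing $\omega$, or $0$ if that cell is null. This map is weakly continuous in $g$. It is jointly measurable, since the weak and norm Borel sets of $Y$ coincide. Let $e$ be the norm limit of $e_n$ where it exists, and $0$ elsewhere. The martingale convergence theorem [7, Chapter V] gives the claim.

(c) By Mazur's theorem, for each $n$ the function $g$ is an $L_1$-limit of convex combinations of the $f_k$ with $d(t_k,t)<1/n$. Pass to a subsequence that converges a.e. $\square$

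Let $\mathbb W$ be the set of nonempty finite binary words, and let $\Sigma=\{0,1\}^{\mathbb W}$. For $\sigma\in\Sigma$ and $z\in\mathcal C$, put $\sigma*z=(\sigma(z_1\dots z_n))_n\in\mathcal C$. Thus $\sigma$ is a rule for answering $z$ digit by digit.

The next lemma is a form of the known measurability of Borel families of games. Its proof uses the same auxiliary game technique as Kastner and Lyons [15].

**Lemma 3.** *Let $\mathcal G\subset\mathcal F$ be a $\sigma$-algebra and $B\in\mathcal G\otimes\mathcal B(\mathcal C\times\mathcal C)$. Suppose that every set in $\mathcal G$ of positive measure contains a state $\omega$ such that*
$$\exists u\in\mathcal C\ \ \forall z\in\mathcal C:\quad(\omega,u,z)\in B.\tag{1}$$
*Then there is a $\mathcal G$-measurable $\sigma:\Omega\to\Sigma$ such that, for almost every $\omega$, we have $(\omega,\sigma(\omega)*z,z)\in B$ for all $z\in\mathcal C$.*

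*Proof.* The set $B$ is the preimage of a Borel subset of $\mathcal C^3$ under $\pi\times\mathrm{id}$, for some $\mathcal G$-measurable $\pi:\Omega\to\mathcal C$. Passing to the image measure, we may assume that $\Omega=\mathcal C$ and $\mathcal G=\mathcal B(\mathcal C)$.

Consider the following game. In round $n$, player I chooses a pair $(K_n,z_n)$, and then player II chooses a pair $(L_n,u_n)$. Here $z_n,u_n\in\{0,1\}$, the sets
$$K_1\supset L_1\supset K_2\supset L_2\supset\cdots$$
are compact and of positive measure, and $\operatorname{diam}K_n\le2^{-n}$. The sets intersect in one point $\omega$, and II wins if $(\omega,u,z)\in B$. The triple $(\omega,u,z)$ depends continuously on the play. By Theorem D, one player has a winning strategy $\tau$.

Call a finite position *regular* if it agrees with $\tau$ and the other player is to move. Its *last set* is the compact set played last, or $\mathcal C$ for the empty position. Let $p_0$ be the shortest regular position and $K$ its last set.

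Given a regular position $p$ and a digit $b$, consider the extensions of $p$ by a move with digit $b$ and the reply of $\tau$. Choose a maximal family of such extensions with pairwise disjoint last sets. This family is countable. Its last sets cover the last set of $p$ up to a null set. Otherwise, the other player could play a small compact subset of the remainder, of positive measure, contradicting maximality.

Iterate this choice from $p_0$, for both digits. We obtain countably many positions. Let $N$ be the union of the null remainders. For $\omega\in K\setminus N$, each sequence of digits of the other player determines a unique play through the chosen positions whose sets all contain $\omega$. This play agrees with $\tau$.

If $\tau$ belonged to I, then (1) would fail throughout $K\setminus N$, which has positive measure. So $\tau$ belongs to II, and $K=\mathcal C$. For $\omega\notin N$, define $\sigma(\omega)(z_1\dots z_n)$ as the digit $u_n$ of the chosen position determined by $\omega$ and $z_1,\dots,z_n$. Put $\sigma=0$ on $N$. This map is Borel, and it has the required property because $\tau$ wins. $\square$

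## 3. EQUILIBRIUM EXISTENCE FOR BAYESIAN ABSTRACT FUZZY ECONOMIES

### 3.1. THE MODEL

We use the model of [22]. Let $I$ be any nonempty set of agents. Agent $i$ has a private information $\sigma$-algebra $\mathcal F_i\subset\mathcal F$, an action fuzzy mapping $\widetilde X_i$ on $\Omega$, and a level $\zeta_i\in(0,1]$. Put
$$X_i(\omega)=(\widetilde X_i(\omega))_{\zeta_i},\qquad L_{X_i}=S(X_i,\mathcal F_i),\qquad L_X=\prod_{i\in I}L_{X_i}.$$
The space $L_X$ has the product of the weak topologies.

We write $\mathcal B_c(L_X)$ for the $\sigma$-algebra of preimages of Borel sets under the projections onto countable subproducts. It equals $\mathcal B(L_X)$ when $I$ is countable.

**Definition 3.** A *Bayesian abstract fuzzy economy* $G$ consists of these data, together with constraint and preference fuzzy mappings $\widetilde A_i,\widetilde P_i$ on $\Omega\times L_X$ and level functions $a_i,p_i:L_X\to(0,1]$. The cuts
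$$A_i(\omega,x)=(\widetilde A_i(\omega,x))_{a_i(x)},\qquad P_i(\omega,x)=(\widetilde P_i(\omega,x))_{p_i(x)}$$
are required to lie in $X_i(\omega)$.

**Definition 4.** A profile $x\in L_X$ is a *Bayesian fuzzy equilibrium* if, for every $i$ and almost every $\omega$,

(j) $x_i(\omega)\in\mathrm{cl}A_i(\omega,x)$;

(jj) $A_i(\omega,x)\cap P_i(\omega,x)=\emptyset$.

It is *feasible* if (j) holds for every $i$ and almost every $\omega$. Exceptional null sets may depend on the agent.

We put
$$\Phi_i(\omega,x)=\mathrm{co}\big(A_i(\omega,x)\cap P_i(\omega,x)\big),\qquad
R_i(\omega,x)=\begin{cases}\Phi_i(\omega,x)&\text{if }\Phi_i(\omega,x)\ne\emptyset,\\ \mathrm{cl}A_i(\omega,x)&\text{otherwise.}\end{cases}$$
For agent $i$ in state $\omega$, the CIP always refers to the compact convex set $X_i(\omega)$.

### 3.2. A FIXED POINT PRINCIPLE

The next lemma is the central step. Lemma 3 does not choose a Kakutani map measurably in each state. It only chooses a rule that produces one in answer to a challenge $z$. We make $z$ encode the rules themselves.

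**Lemma 4.** *Let $Z$ be a metrizable compact convex set and $J$ a countable set. For $j\in J$, let $X_j$ be admissible for a countably generated $\mathcal G_j\subset\mathcal F$, and let $T_j:\Omega\times Z\to2^Y$ have its graph in $\mathcal G_j\otimes\mathcal B(Z)\otimes\mathcal B(Y)$. Suppose that every set in $\mathcal G_j$ of positive measure contains a state $\omega$ for which $T_j(\omega,\cdot)$ contains a Kakutani map $Z\to2^{X_j(\omega)}$.*

*Put $W=\prod_jS(X_j,\mathcal G_j)$, and let $\Gamma:Z\times W\to2^Z$ be a Kakutani map. Then there is $(x,w)\in Z\times W$ such that $x\in\Gamma(x,w)$ and $w_j(\omega)\in T_j(\omega,x)$ a.e. for every $j$.*

*Proof.* Fix a metric and a dense sequence $(t_k)$ in $Z$.

*Step 1: a Borel choice of fixed points.* For $f\in W^{\mathbb N}$, the correspondence $(x,w)\mapsto\Gamma(x,w)\times[f](x)$ is a Kakutani map on $Z\times W$. Its fixed point set is compact, and it is nonempty by Theorem C. By Lemma 1(b), these sets are the sections of a Borel set. Theorem E gives a Borel map $H:W^{\mathbb N}\to Z\times W$ such that
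$$H(f)=(x,w)\quad\Longrightarrow\quad x\in\Gamma(x,w)\ \text{ and }\ w\in[f](x).\tag{2}$$

*Step 2: codes.* Fix a Borel surjection $\rho:\mathcal C\to Y^{\mathbb N}$ and a $\mathcal G_j$-measurable selection $\xi_j$ of $X_j$. Obtain $\rho_j(\omega,u)$ from $\rho(u)$ by replacing each term outside $X_j(\omega)$ with $\xi_j(\omega)$. Then $\rho_j$ is $\mathcal G_j\otimes\mathcal B(\mathcal C)$-measurable, and $\rho_j(\omega,\cdot)$ maps $\mathcal C$ onto $X_j(\omega)^{\mathbb N}$.

Let $\{D_j(m):m\in\mathbb N\}$ be an algebra generating $\mathcal G_j$. Fix a Borel surjection $z\mapsto(\alpha^z_{j,r})_{j\in J,\,r\in\mathbb W}$ of $\mathcal C$ onto $(\mathbb N^{\mathbb N})^{J\times\mathbb W}$. Define $\mathcal G_j\otimes\mathcal B(\mathcal C)$-measurable maps $s_j:\Omega\times\mathcal C\to\Sigma$ by
$$s_j(\omega,z)(r)=1\iff\omega\in D_j(\alpha^z_{j,r}(n))\text{ for infinitely many }n.$$
Every set in $\mathcal G_j$ can be approximated within measure $2^{-n}$ by a member of the algebra. The Borel–Cantelli lemma therefore gives the following property.

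(U) For every family of $\mathcal G_j$-measurable maps $\sigma_j:\Omega\to\Sigma$, $j\in J$, there is one $z\in\mathcal C$ such that $s_j(\cdot,z)=\sigma_j$ a.e. for all $j$.

*Step 3: the games.* For $z\in\mathcal C$, put
$$f_j^z(\omega)=\rho_j\big(\omega,s_j(\omega,z)*z\big)\in X_j(\omega)^{\mathbb N}.$$
These functions define an element $f^z\in W^{\mathbb N}$, and $z\mapsto f^z$ is Borel by Lemma 2(a). Put $(x^z,w^z)=H(f^z)$ and $v_j(\omega,z)=e_j(\omega,w_j^z)$, with $e_j$ as in Lemma 2(b).

Let $B_j$ be the set of triples $(\omega,u,z)$ for which the implication
$$v_j(\omega,z)\in[\rho_j(\omega,u)](x^z)\quad\Longrightarrow\quad v_j(\omega,z)\in T_j(\omega,x^z)\tag{3}$$
holds. By Lemma 1(b), $B_j\in\mathcal G_j\otimes\mathcal B(\mathcal C\times\mathcal C)$.

Suppose that $T_j(\omega,\cdot)$ contains a Kakutani map $F:Z\to2^{X_j(\omega)}$. Choose $u$ so that the $k$th term of $\rho_j(\omega,u)$ belongs to $F(t_k)$ for every $k$. By Lemma 1(a), (3) then holds for all $z$. Thus Lemma 3 applies to $B_j$ and gives a $\mathcal G_j$-measurable map $\sigma_j$.

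*Step 4: diagonalization.* Take $z$ as in (U) for the family $(\sigma_j)$, and fix $j$. For almost every $\omega$, the sequence $u=\sigma_j(\omega)*z$ satisfies both (3) and $\rho_j(\omega,u)=f_j^z(\omega)$.

Projecting (2) onto the $j$th factor gives $w_j^z\in[f_j^z](x^z)$. By Lemma 2(b) and (c),
$$v_j(\omega,z)=w^z_j(\omega)\in[f_j^z(\omega)](x^z)\quad\text{a.e.}$$
So the premise of (3) holds a.e., and hence $w_j^z(\omega)\in T_j(\omega,x^z)$ a.e. By (2), the pair $(x^z,w^z)$ is as required. $\square$

The following result has no continuity hypothesis.

**Proposition 1.** *For each $i\in I$, let $X_i$ be admissible for $\mathcal F_i$. Let $T_i:\Omega\times L_X\to2^Y$ have convex, possibly empty, values $T_i(\omega,x)\subset X_i(\omega)$, and let its graph lie in $\mathcal F_i\otimes\mathcal B_c(L_X)\otimes\mathcal B(Y)$. Then there is $x\in L_X$ such that, for every $i$ and almost every $\omega$,*
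$$T_i(\omega,\cdot)\text{ has the CIP at }x\quad\Longrightarrow\quad x_i(\omega)\in T_i(\omega,x).\tag{4}$$

*Proof.* We use twice that the CIP at $x$ is preserved by restriction to a subspace containing $x$.

*Step 1: countable $I$.* Choose a countably generated $\mathcal G_i\subset\mathcal F_i$ that can replace $\mathcal F_i$ in the measurability assumptions on $X_i$ and $T_i$. Put $Z_i=S(X_i,\mathcal G_i)$ and $Z=\prod_iZ_i\subset L_X$. Let $(O_n)$ be a countable open base of $Z$, and let $\beta_n:Z\to[0,1]$ be continuous and positive exactly on $O_n$.

Let $S_{in}$ be the set of states for which $T_i(\omega,\cdot)$ contains a Kakutani map on $O_n$. Choose $E_{in}\in\mathcal G_i$ of least measure among the sets in $\mathcal G_i$ containing $S_{in}$. Define
$$T_{in}(\omega,x)=\begin{cases}T_i(\omega,x)&\text{if }\omega\in E_{in}\text{ and }x\in O_n,\\ X_i(\omega)&\text{otherwise.}\end{cases}$$
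A Kakutani map on $O_n$, extended by the value $X_i(\omega)$, is a Kakutani map on $Z$. So $T_{in}(\omega,\cdot)$ contains a Kakutani map whenever $\omega\in S_{in}\cup(\Omega\setminus E_{in})$. This set meets every member of $\mathcal G_i$ of positive measure. The family $(T_{in})$ therefore satisfies the assumptions of Lemma 4, with $W=\prod_{i,n}Z_i$.

Put
$$c_{in}(\omega,x)=2^{-n}1_{E_{in}}(\omega)\beta_n(x),\qquad c_i=\max_nc_{in},\qquad b_{in}=(c_{in}-c_i/2)^+.$$
These functions are $\mathcal G_i$-measurable in $\omega$ and continuous in $x$. At each $(\omega,x)$, only finitely many of the numbers $b_{in}$, $n\in\mathbb N$, are positive, and at least one is positive if $c_i>0$. Let $\Gamma_i(x,w)$ be the set of $g\in Z_i$ satisfying
$$\sum_nb_{in}(\omega,x)\big(g(\omega)-w_{in}(\omega)\big)=0\quad\text{a.e.}\tag{5}$$
This set is convex. It is nonempty, since we can take the weighted average where $c_i>0$, and $w_{i1}$ elsewhere.

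Equation (5) is equivalent to
$$\sum_n\int_Db_{in}(\omega,x)\,\ell\big(g(\omega)-w_{in}(\omega)\big)\,d\mu=0\qquad(D\in\mathcal G_i,\ \ell\in Y').$$
Let $h_i$ be an integrable bound of $X_i$. For fixed $x$, the $n$th term is weakly continuous in $(w,g)$. Replacing $x$ by $x'$ changes it by at most $2\|\ell\|\int|b_{in}(\cdot,x)-b_{in}(\cdot,x')|h_i\,d\mu$, which tends to $0$ as $x'\to x$ in the metric space $Z$. So the term is jointly continuous. It is bounded by $2^{1-n}\|\ell\|\int h_i\,d\mu$, and hence the sum is continuous. It follows that $\Gamma=\prod_i\Gamma_i$ is a Kakutani map.

Take $(x,w)$ from Lemma 4 and fix $i$. Outside a null set, (5) holds with $g=x_i$, and $w_{in}(\omega)\in T_{in}(\omega,x)$ for all $n$. Suppose that $T_i(\omega,\cdot)$ has the CIP at $x$ for such a state. Then $x\in O_n$ and $\omega\in S_{in}$ for some $n$, so $c_i(\omega,x)>0$. By (5), $x_i(\omega)$ is a finite convex combination of points $w_{im}(\omega)$ with $\omega\in E_{im}$ and $x\in O_m$. These points lie in the convex set $T_i(\omega,x)$, which proves (4).

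*Step 2: arbitrary $I$.* Each $T_i$ depends only on the coordinates in some countable set $J_i\subset I$. Call $J\subset I$ *self-contained* if $J_i\subset J$ for all $i\in J$.

Consider the pairs $(J,x_J)$, with $J$ self-contained and $x_J\in\prod_{j\in J}L_{X_j}$, that have the following property: for each $i\in J$ there is a null set outside which (4) holds for every extension $x$ of $x_J$. The empty pair qualifies, and so does the union of a chain. Let $(J,x_J)$ be maximal.

If some $i$ lies outside $J$, take a countable self-contained set $J'$ containing $i$. Fix the coordinates in $J$ at $x_J$ and apply Step 1 to the agents of $J'\setminus J$. Their correspondences do not depend on coordinates outside $J\cup J'$, so the result extends $(J,x_J)$ to a larger pair. Hence $J=I$. $\square$

### 3.3. EXISTENCE OF THE BAYESIAN FUZZY EQUILIBRIUM

In our first theorem, an agent may be affected by all the others.

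**Theorem 1.** *Let $I$ be arbitrary, and let $G$ be a Bayesian abstract fuzzy economy satisfying A.1)–A.4) below. Then $G$ has a Bayesian fuzzy equilibrium.*

*A.1) Each $X_i$ is admissible for $\mathcal F_i$.*

*A.2) For each $i$:*

*(a) $A_i$ has nonempty convex values;*

*(b) for each $\omega$, the graph of $\mathrm{cl}A_i(\omega,\cdot)$ is closed in $L_X\times X_i(\omega)$ for the weak topologies;*

*(c) the graphs of $A_i$ and $\Phi_i$ belong to $\mathcal F_i\otimes\mathcal B(L_X)\otimes\mathcal B(Y)$.*

*A.3) If $x$ is feasible and is not an equilibrium, then for some $i$ the set of states at which $\Phi_i(\omega,\cdot)$ has the CIP at $x$ is non-null.*

*A.4) For each $i$ and each $x\in L_X$, we have $x_i(\omega)\notin\Phi_i(\omega,x)$ a.e.*

We first extend Balder's observation [1] to nonmeasurable families of local selections.

**Proposition 2.** *Assume A.1), A.2)(c) and A.4). Let $\Omega_i^0$ be the atomless part of $(\Omega,\mathcal F_i,\mu)$. For each $x\in L_X$, the set of $\omega\in\Omega_i^0$ at which $\Phi_i(\omega,\cdot)$ has the CIP at $x$ is null.*

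*Proof.* Suppose not. Every neighborhood of $x$ contains a set
$$N_m=\{(g,x_{-i}):g\in L_{X_i},\ \|g-x_i\|_1\le1/m\}.$$
Hence, for some $m$, the set $S$ of states in $\Omega_i^0$ at which $\Phi_i(\omega,\cdot)$ contains a Kakutani map on $N_m$ is non-null.

Let $h_i$ be an integrable bound of $X_i$. Partition $\Omega_i^0$ into finitely many sets $D\in\mathcal F_i$ with $2\int_Dh_i\,d\mu\le1/m$, and choose one for which $D\cap S$ is non-null. Put $X'(\omega)=X_i(\omega)$ on $D$ and $X'(\omega)=\{x_i(\omega)\}$ elsewhere. Then $(g,x_{-i})\in N_m$ for all $g\in S(X',\mathcal F_i)$.

Apply Proposition 1 to a single agent with action correspondence $X'$, taking $T(\omega,g)=\Phi_i(\omega,(g,x_{-i}))$ on $D$ and $T(\omega,g)=\emptyset$ elsewhere. We obtain $g$ with $g(\omega)\in\Phi_i(\omega,(g,x_{-i}))$ for almost all $\omega\in D\cap S$. This contradicts A.4). $\square$

*Proof of Theorem 1.*

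*Step 1: reduction.* For each $i$, partition $\Omega$ into $\Omega_i^0$ and countably many atoms of $\mathcal F_i$. Choose a countably generated $\mathcal G_i\subset\mathcal F_i$ containing these sets, and open sets $U_{in}\subset L_X$, $n\in\mathbb N$. We choose them so that $X_i$ is admissible for $\mathcal G_i$ and both graphs in A.2)(c) belong to
$$\mathcal G_i\otimes\sigma(U_{in}:n\in\mathbb N)\otimes\mathcal B(Y).$$
Put $Z_i=S(X_i,\mathcal G_i)$ and $Z=\prod_iZ_i$.

After moving a null $\mathcal G_i$-set from each atom $C$ to $\Omega_i^0$, we may assume that every generator of $\mathcal G_i$ contains $C$ or is disjoint from it. Then $X_i$, $A_i$ and $\Phi_i$ do not depend on $\omega\in C$. We write $X_i(C)$, $A_i(C,x)$ and $\Phi_i(C,x)$ for their values. Each $g\in Z_i$ has an a.e. constant value $g(C)$ on $C$, and this value is continuous in $g$.

*Step 2: the constraints.* For each $i$ we construct a Kakutani map $\Gamma_i:Z\to2^{Z_i}$ such that
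$$g\in\Gamma_i(x)\quad\Longrightarrow\quad g(\omega)\in\mathrm{cl}A_i(\omega,x)\ \text{ a.e.}\tag{6}$$
For each $n$, take a maximal disjoint family of nonempty basic open boxes in $Z$, each contained in $U_{in}$ or disjoint from it. Its union is dense, and the family is countable by Theorem F(a). All these boxes restrict only coordinates in one nonempty countable set $J\subset I$.

Apply Baire's theorem in the compact metrizable space $Z_J=\prod_{j\in J}Z_j$. It gives a dense sequence $(t_k)$ such that each fiber $\{x\in Z:x_J=t_k\}$ is contained in or disjoint from each $U_{in}$. Thus, for every $\omega$, the set $A_i(\omega,x)$ is constant on each of these fibers.

By Theorem A, choose $f_k\in Z_i$ that selects a.e. from its value on the $k$th fiber. Put $\Gamma_i(x)=[f](x_J)$. If $g\in\Gamma_i(x)$, then a.e.
$$g(\omega)\in[f(\omega)](x_J)\subset\mathrm{cl}A_i(\omega,x).$$
The membership is Lemma 2(c). The inclusion is Lemma 1(a), applied to the Kakutani map $t\mapsto\mathrm{cl}A_i(\omega,(t,x_{I\setminus J}))$. This proves (6).

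*Step 3: the atoms.* Let $E$ be the set of $x\in Z$ such that, for every $i$,

- $x_i$ agrees a.e. on $\Omega_i^0$ with a member of $\Gamma_i(x)$, and
- $x_i(C)\in\mathrm{cl}A_i(C,x)$ for every atom $C$ of agent $i$.

The set $E$ is compact and consists of feasible profiles. Suppose that it contains no equilibrium.

By A.3) and Proposition 2, at each point of $E$ some $\Phi_i(C,\cdot)$ has the CIP. By compactness, there are finitely many closed sets $V_r\subset Z$ whose interiors cover $E$, pairs $(i_r,C_r)$, and Kakutani maps $F_r$ on $V_r$ contained in $\Phi_{i_r}(C_r,\cdot)$. If $E$ is empty, take the empty family.

For a pair $(i,C)$, let $O_{iC}$ be the union of the interiors of the $V_r$ with $(i_r,C_r)=(i,C)$. Put
$$F_{iC}(x)=\mathrm{co}\bigcup\{F_r(x):(i_r,C_r)=(i,C),\ x\in V_r\}.$$
Then $F_{iC}(x)\subset\Phi_i(C,x)\subset\mathrm{cl}A_i(C,x)$. The graph of $F_{iC}$ is compact. Indeed, for each nonempty set of indices $r$, the convex combinations using those indices form a continuous image of a compact set. Consequently,
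$$G_{iC}(x)=\begin{cases}F_{iC}(x)&\text{if }x\in O_{iC},\\ \mathrm{cl}A_i(C,x)&\text{otherwise}\end{cases}$$
is a Kakutani map on $Z$.

Let $\Psi_i(x)$ consist of the functions obtained from a member of $\Gamma_i(x)$ by replacing its value on each atom $C$ with a point of $G_{iC}(x)$. The replacement map $Z_i\times\prod_CX_i(C)\to Z_i$ is affine. It is continuous, because integrable boundedness makes it a uniform limit of replacements on finitely many atoms. Hence $\prod_i\Psi_i$ is a Kakutani map.

By Theorem C it has a fixed point $x$. This point lies in $E$, and so in some $O_{iC}$. Then $x_i(C)\in\Phi_i(C,x)$, contrary to A.4). $\square$

**Remark 1.** Assume the hypotheses of [22, Theorem 1], with the graphs of agent $i$ measurable for $\mathcal F_i$. Then $\Phi_i=A_i\cap P_i$, and A.1), A.2)(a), A.2)(c) and A.4) are immediate. Weak-to-norm upper semicontinuity with closed convex values implies A.2)(b). Open lower sections give a constant local selection of $\Phi_i(\omega,\cdot)$ wherever it is nonempty, which implies A.3). So Theorem 1 contains that result. This includes nonmetrizable $L_X$, to which the selection theorem quoted in [22] does not apply.

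By Proposition 2, if $\Phi_i(\omega,\cdot)$ has the CIP wherever it is nonempty, then $\Phi_i(\cdot,x)$ is empty a.e. on $\Omega_i^0$. Our second theorem is free of this restriction. It also assumes no semicontinuity of the constraints.

**Theorem 2.** *Let $I$ be arbitrary, and let $G$ satisfy A.1), A.4) and the two conditions below. Then $G$ has a Bayesian fuzzy equilibrium.*

*B.2) Each $A_i$ has convex values, and the graph of $R_i$ belongs to $\mathcal F_i\otimes\mathcal B_c(L_X)\otimes\mathcal B(Y)$.*

*B.3) If $x$ is not an equilibrium, then there are an agent $i$ and a non-null set of states at each of which (j) or (jj) fails and $R_i(\omega,\cdot)$ has the CIP at $x$.*

*In particular, B.3) holds if, for each $i$ and almost every $\omega$, the correspondence $R_i(\omega,\cdot)$ has the CIP at every point.*

*Proof.* Let $x$ be given by Proposition 1 for $T_i=R_i$, and suppose that it is not an equilibrium. By B.3), (4) and A.4), there are $i$ and $\omega$ at which (j) or (jj) fails and
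$$x_i(\omega)\in R_i(\omega,x)\setminus\Phi_i(\omega,x).$$
By the definition of $R_i$, we then have $\Phi_i(\omega,x)=\emptyset$ and $x_i(\omega)\in\mathrm{cl}A_i(\omega,x)$. So both (j) and (jj) hold, a contradiction. $\square$

### 3.4. THE ROLE OF THE ASSUMPTIONS

The economies in this subsection have one agent, and their fuzzy sets are indicator functions.

**Example 1.** Measurability for $\mathcal F$, as printed in [22, Theorem 1], cannot replace measurability for $\mathcal F_i$. Take two equally likely states, trivial private information, and
$$X=[0,1],\qquad A(1,x)=[0,\tfrac14],\qquad A(2,x)=[\tfrac34,1],\qquad P=(\tfrac13,\tfrac23).$$
All the printed hypotheses hold. Every strategy is constant, so none is feasible.

**Example 2.** Theorem 2 allows improvements on an atomless space. Take $\Omega=[0,1]$ with Lebesgue measure, full information, and $X=A=[0,1]$. Let $e$ be given by Lemma 2(b) for the Borel $\sigma$-algebra. Put $b(\omega,x)=\omega\int x\,d\mu$ and
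$$P(\omega,x)=\{y\in[0,1]:|y-b(\omega,x)|<|e(\omega,x)-b(\omega,x)|\}.$$
Then $b(\omega,\cdot)$ is a continuous selection of $R(\omega,\cdot)$, and Theorem 2 applies. For $x\equiv1$, the set $\Phi(\omega,x)$ is nonempty a.e. By Proposition 2, this is impossible under the hypotheses of [22, Theorem 1].

For the rest of this subsection, $K$ is the set of Borel probability measures on $\mathcal C$. Enumerate the clopen subsets of $\mathcal C$ as $V_1,V_2,\dots$. The map $m\mapsto(2^{-n}m(V_n))_n$ identifies $K$ with a norm compact convex subset of $Y=\ell_2$.

**Example 3.** Joint measurability in B.2) cannot be weakened to measurability for each fixed $x$. Take $\Omega=\mathcal C$ with the countable–cocountable probability measure, full information, and $X=A=K$. Then $L_X=K$.

If $x(\{\omega\})=0$, let $P(\omega,x)$ consist of the finitely supported measures that have no atom in common with $x$. Otherwise let $P(\omega,x)=\emptyset$. Condition A.4) holds, and the Dirac measure $\delta_\omega$ belongs to $R(\omega,x)$ for all $x$. For fixed $x$, the correspondences $P(\cdot,x)$ and $R(\cdot,x)$ equal one nonempty Borel set outside countably many states. So they have measurable graphs, and there is no equilibrium.

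The existence proofs in [22] and [3] construct a subcorrespondence of $R_i$ that is measurable in $\omega$ and is a Kakutani map in $x$. We now show that ZFC, if consistent, cannot supply such a subcorrespondence under the assumptions of Theorem 2. The hypothesis of the next theorem holds in Gödel's constructible universe [21].

**Theorem 3.** *Suppose that some $\boldsymbol\Sigma^1_2$ subset of $[0,1]$ is not Lebesgue measurable. Then there is a one-agent economy satisfying the assumptions of Theorem 2 such that:*

*(a) $R(\omega,\cdot)$ has a constant selection for every $\omega$;*

*(b) there is no $F:\Omega\times L_X\to2^Y$ such that every $F(\cdot,x)$ has a measurable graph and almost every $F(\omega,\cdot)$ is a Kakutani map contained in $R(\omega,\cdot)$.*

*Proof.* Write the nonmeasurable set as
$$\Omega=\{\omega\in[0,1]:\exists u\in\mathcal C\ \forall z\in\mathcal C\ \ (\omega,u,z)\in B\},$$
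with $B$ Borel. Equip it with the trace of the Lebesgue $\sigma$-algebra and with outer Lebesgue measure. Take full information and $X=A=K$.

Identify each $q\in Q=[1/3,2/3]^{\mathbb N}$ with the constant strategy whose value is the product of the Bernoulli measures with parameters $q_n$. This embeds the Hilbert cube $Q$ in $L_X$.

Choose a Borel map $\theta:[1/3,2/3]\to\mathcal C$ that maps every nondegenerate subinterval onto $\mathcal C$. To obtain one, place pairwise disjoint Cantor sets in the rational subintervals and map each onto $\mathcal C$. For $\omega\in[0,1]$ and $q\in Q$, put
$$D(\omega,q)=\{u:(\omega,u,\theta(q_n))\in B\text{ for all }n\},$$
$$P(\omega,q)=\{m\in K:m\text{ has finite support and }m(D(\omega,q))=1\}.$$
Put $P(\omega,x)=\emptyset$ for $x\notin Q$.

The values of $P$ are convex. Its graph is Borel, since the finitely supported measures form a $\sigma$-compact set and $m(D(\omega,q))$ is a Borel function of $(\omega,q,m)$. Condition A.4) holds because the product measures above have no atoms. If $u$ witnesses $\omega\in\Omega$, then $\delta_u\in P(\omega,q)$ for all $q\in Q$. Thus $R=P$ on $\Omega\times Q$, and $R=K$ elsewhere. This gives (a), B.2) and B.3).

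Suppose that $F$ as in (b) exists. Take a dense sequence $(t_k)$ in $Q$. By Theorem A, there are Borel maps $f_k:[0,1]\to K$ with $f_k(\omega)\in F(\omega,t_k)$ for almost all $\omega\in\Omega$. By Lemma 1(b), the set
$$E=\{\omega\in[0,1]:[f(\omega)](q)\subset P(\omega,q)\text{ for all }q\in Q\}$$
is coanalytic, and hence Lebesgue measurable. By Lemma 1(a), $\Omega\setminus E$ is null. We show that $E\subset\Omega$, which contradicts the nonmeasurability of $\Omega$.

Fix $\omega\in E$ and put
$$M_k=\{(q,u)\in Q\times\mathcal C:m(\{u\})\ge1/k\text{ for some }m\in[f(\omega)](q)\}.$$
These sets are compact, since $(m,u)\mapsto m(\{u\})$ is upper semicontinuous. Their projections cover $Q$. The section of $M_k$ over each $q$ is finite. Otherwise, a countable convex combination would give a measure with infinite support in the compact convex set $[f(\omega)](q)$.

Let $Q_{kn}$ be the set of $q$ for which exactly one $u\in V_n$ satisfies $(q,u)\in M_k$. These sets cover $Q$. The projection from $M_k\cap(Q\times V_n)$ is a closed map, so $Q_{kn}$ is homeomorphic to a subspace of $M_k$. By Theorem F(b), some $M_k$ has positive dimension. Being compact, it contains a connected set with more than one point. This set has the form $Q'\times\{u\}$, because $\mathcal C$ is totally disconnected.

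Some coordinate $q_n$ ranges over a nondegenerate interval on $Q'$, and $u\in D(\omega,q)$ for all $q\in Q'$. By the choice of $\theta$, we have $(\omega,u,z)\in B$ for every $z$. Hence $\omega\in\Omega$. $\square$

## 4. RANDOM QUASI-VARIATIONAL INEQUALITIES

We now treat the two kinds of inequalities considered in [22]. As before, $X_i$ and $A_i$ are the cuts of the action and constraint fuzzy mappings, and $I$ is arbitrary.

**Theorem 4.** *Assume A.1), A.2)(a) and A.2)(b). For each $i$, let $\psi_i:\Omega\times L_X\times Y\to[-\infty,\infty]$ satisfy the following conditions:*

*(a) $\psi_i$ and the graph of $A_i$ are $\mathcal F_i\otimes\mathcal B(L_X)\otimes\mathcal B(Y)$-measurable;*

*(b) $\psi_i(\omega,x,\cdot)$ is quasi-concave, and $\psi_i(\omega,x,x_i(\omega))\le0$ a.e. for each $x$;*

*(c) for each $\omega$, the correspondence $x\mapsto\{y\in A_i(\omega,x):\psi_i(\omega,x,y)>0\}$ has the CIP wherever it is nonempty.*

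*Then there is $x^*\in L_X$ such that, for every $i$ and almost every $\omega$,*
$$x_i^*(\omega)\in\mathrm{cl}A_i(\omega,x^*)\quad\text{and}\quad\sup_{y\in A_i(\omega,x^*)}\psi_i(\omega,x^*,y)\le0.$$

*Proof.* Let $\widetilde P_i(\omega,x)$ be the indicator of $\{y\in X_i(\omega):\psi_i(\omega,x,y)>0\}$, and let $p_i=1$. Then $\Phi_i$ is the correspondence in (c). Conditions (a), (c) and (b) give A.2)(c), A.3) and A.4), respectively. Apply Theorem 1. $\square$

For the second inequality, let $G_i(\omega,x,y)\subset Y'$ be the cuts of a fuzzy mapping, and put
$$M_i(\omega,x)=\{v\in A_i(\omega,x):\langle u,v-y\rangle\le0\text{ for all }y\in A_i(\omega,x),\ u\in G_i(\omega,x,y)\}.$$

**Theorem 5.** *Assume A.1) and, for each $i$, the following conditions:*

*(a) $A_i$ has convex values, and the graph of $M_i$ belongs to $\mathcal F_i\otimes\mathcal B_c(L_X)\otimes\mathcal B(Y)$;*

*(b) for almost every $\omega$, $M_i(\omega,\cdot)$ has the CIP at every point;*

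*(c) $G_i(\omega,x,\cdot)$ is lower semicontinuous on lines, for the weak$^*$ topology of $Y'$.*

*Then there is $x^*\in L_X$ such that, for every $i$ and almost every $\omega$, we have $x_i^*(\omega)\in A_i(\omega,x^*)$ and*
$$\langle u,x_i^*(\omega)-y\rangle\le0\qquad\text{for all }y\in A_i(\omega,x^*),\ u\in G_i(\omega,x^*,x_i^*(\omega)).$$

*Proof.* The sets $M_i(\omega,x)$ are convex. Proposition 1 gives $x^*$ with $x_i^*(\omega)\in M_i(\omega,x^*)$ a.e. Fix such a state, put $v=x_i^*(\omega)$, and take $y\in A_i(\omega,x^*)$.

For $0<\lambda\le1$, the point $y_\lambda=v+\lambda(y-v)$ lies in $A_i(\omega,x^*)$. Hence $G_i(\omega,x^*,y_\lambda)$ does not meet the weak$^*$ open set $\{u:\langle u,v-y\rangle>0\}$. By (c), neither does $G_i(\omega,x^*,v)$. $\square$

Taking $G_i=\{0\}$ gives a random fixed point theorem. No closure appears in its conclusion.

**Corollary 1.** *Assume A.1). Let each $A_i$ have convex values and a graph in $\mathcal F_i\otimes\mathcal B_c(L_X)\otimes\mathcal B(Y)$. Suppose that, for almost every $\omega$, $A_i(\omega,\cdot)$ has the CIP at every point. Then there is $x^*\in L_X$ with $x_i^*(\omega)\in A_i(\omega,x^*)$ a.e. for every $i$.*

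## 5. APPENDIX

We collect the classical theorems used above.

**Theorem A** (Kuratowski–Ryll-Nardzewski, Aumann; [5, Chapter III]). *Let $(\Omega,\mathcal G,\mu)$ be a finite measure space, and let $T:\Omega\to2^Y$ have nonempty values. If its values are closed and $\{\omega:T(\omega)\cap V\neq\emptyset\}\in\mathcal G$ for every open $V$, then $T$ has a $\mathcal G$-measurable selection and its graph lies in $\mathcal G\otimes\mathcal B(Y)$. Whenever its graph lies in $\mathcal G\otimes\mathcal B(Y)$, there is a $\mathcal G$-measurable $f$ with $f(\omega)\in T(\omega)$ a.e.*

**Theorem B** (Diestel; [25, Theorem 3.1]). *The integrable selections of an integrably bounded correspondence with nonempty convex weakly compact values in $Y$ form a weakly compact subset of $L_1(\mu,Y)$.*

The set $S(X,\mathcal G)$ is the intersection of such a set with a closed linear subspace, so it is weakly compact as well.

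**Theorem C** (Fan [9], Glicksberg [11]). *A Kakutani map from a compact convex set to itself has a fixed point.*

**Theorem D** (Martin [19]; [16, Theorem 20.5]). *Consider a two-player alternating game on a nonempty pruned tree over an arbitrary set of moves. Give the set of moves the discrete topology. If the winning set is Borel in the space of plays, then one player has a winning strategy.*

**Theorem E** (Novikov; see [16, Theorem 18.18]). *Let $E_1,E_2$ be Polish spaces. A Borel subset of $E_1\times E_2$ with nonempty compact sections over all points of $E_1$ contains the graph of a Borel map $E_1\to E_2$.*

**Theorem F.** *(a) In a product of separable spaces, every family of pairwise disjoint nonempty open sets is countable* [8, Section 2.3].

*(b) The Hilbert cube is not a countable union of zero-dimensional subspaces* [14, Chapter IV].
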